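# Coding in Free Order for the Feedback Gel'fand–Pinsker Channel and the Feedforward Wyner–Ziv Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merhav and Weissman showed that feedback does not increase the Gel'fand–Pinsker capacity and that feedforward does not lower the Wyner–Ziv rate. Their model takes the symbols in a fixed order. We let the terminal that holds the i.i.d. side information choose the order, which the other terminal never sees. In this enlarged model both conclusions fail. For every finite channel with binary output, and every binary source with finite side information, one attains the performance of side information at *both* terminals. The same holds for scalar Gaussian models in which the side information sets the mean and one of finitely many variances.

We then prove that this cannot extend to all alphabets. For every finite state distribution there are channels that still lose almost $H(S)$, the largest possible loss. There are also sources, with a distortion measure depending on the side information, for which almost the entire Wyner–Ziv loss remains at small distortion. Finally, we determine the optimal rate for computing a function of a finite source and of independent side information with vanishing block error probability. There a loss appears already for a ternary source.

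**Index Terms:** Side information, feedback, feedforward, adaptive scanning, stopping times, rate loss.

## 1 Introduction

Seeing the past does not move the fundamental limits of memoryless channel coding or source coding. Merhav and Weissman [1] proved that this remains so when one terminal has i.i.d. side information: the limits with feedback and feedforward are still those of Gel'fand and Pinsker [2] and of Wyner and Ziv [3]. Their Gaussian schemes do as well as if both terminals had the side information. In general, however, there is a gap, and their converses say that no use of the past can narrow it.

Both converses assume that the order of the symbols is fixed beforehand. This is unavoidable when the index is time. But side information is often known non-causally because the index is a *position*, on a page or in a memory. A writer who sees the whole page, and proofreads as he goes, can also decide where to write next. We ask how far the limits of [1] can be improved when the order is free.

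Consider first the channel. There are $n$ cells with i.i.d. states $S^n$, known to the encoder. At each step the encoder picks an unwritten cell $i$ and an input $X_i$, based on the message $W$, on $S^n$, and on the outputs so far. The output $Y_i\sim p(\cdot|X_i,S_i)$ is then drawn and fed back. Each cell is written once. The decoder sees $Y^n$, arranged by position, and nothing else. We allow a constraint $\sum_i c(X_i)\le n\Gamma$, where $\Gamma>0$, $c\ge0$, and some letter has zero cost.

Let $C_{\rm free}$ be the capacity of this model and $C_{\rm GP}$ the Gel'fand–Pinsker capacity. The capacity with the state known at both ends is
$$C_{\rm both}=\max\{I(X;Y|S):\ Ec(X)\le\Gamma\}.$$

In the source problem, the pairs $(X_i,Y_i)$ are i.i.d. and the encoder maps $X^n$ to an index $T$ of $nR$ bits. At each step the decoder picks a new position $i$ and outputs $\hat X_i$, based on $T$, on $Y^n$, and on the source symbols revealed so far. Then $X_i$ is revealed to it. The distortion measure $\rho(x,y,\hat x)\ge 0$ may depend on $y$.

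Let $R_{\rm free}(D)$ be the infimum of the rates at which the expected distortion per symbol is asymptotically at most $D$. Let $R_{\rm WZ}(D)$ and $R_{X|Y}(D)$ be the Wyner–Ziv and conditional rate–distortion functions.

Alphabets are finite, except in Claim 6. Logarithms are to base 2, and $h$ is the binary entropy function.

**Observation 1.** *$C_{\rm GP}\le C_{\rm free}\le C_{\rm both}$ and $R_{X|Y}(D)\le R_{\rm free}(D)\le R_{\rm WZ}(D)$.*

*Proof:* Only the comparisons with two-sided information need an argument. Given $(W,S^n)$, the output $y^n$ determines the order and the inputs, and has probability $\prod_i p(y_i|x_i,s_i)$. Each triple $(S_i,X_i,Y_i)$ obeys the channel law. Hence
$$I(W;Y^n)\le I(W;Y^n|S^n)\le\sum_i I(X_i;Y_i|S_i).$$

For the source, fix $(T,Y^n)$. Running the decoder on an arbitrary $x^n$ defines $\hat x^n$. Summing in the decoder's order shows that $\prod_iP_{X_i|\hat X_iY_i}(x_i|\hat x_i,y_i)$ is a probability law on $x^n$. Thus $H(X^n|T,Y^n)\le\sum_iH(X_i|\hat X_i,Y_i)$, and $nR\ge\sum_i I(X_i;\hat X_i|Y_i)$.

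The usual Fano and convexity steps finish both arguments, which also apply to densities. Q.E.D.

**Observation 2.** *The ratio $C_{\rm free}/C_{\rm GP}$ can be arbitrarily large.*

*Proof:* Let $X,Y$ be binary. With probability $\varepsilon$ the state is 1 and $Y=X$. Otherwise the state is 0 and $Y$ is a fair bit. The encoder writes the noisy cells first and reads them back. It then faces a memory whose stuck cells it knows, and that memory has capacity $\varepsilon$ [4].

For the Gel'fand–Pinsker formula, let $U$ be any auxiliary variable and put $\pi=\Pr\{S=1|U\}$. Then
$$I(U;Y)\le 1-Eh\big((1-\pi)/2\big)\le E\pi^2=\varepsilon^2+{\rm Var}\,\pi .$$
Pinsker's inequality gives $I(U;S)\ge{\rm Var}\,\pi$. So $C_{\rm GP}\le\varepsilon^2$. Q.E.D.

It remains to see where, between the bounds of Observation 1, the new limits lie. In Section 2 we give schemes that reach the two-sided limits for all binary-output channels, all binary sources, and a class of Gaussian models (Claims 5 and 6). In Section 3 we prove converses showing that for suitable large alphabets free order gains almost nothing (Claims 9 and 10). We also show that our source scheme is exactly optimal for function computation with independent side information (Claim 11).

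Feedback is known to help when the encoder has one step of state look-ahead [5], [6], but the resulting rates never exceed $C_{\rm GP}$. Rewritable channels [7] gain by writing a cell repeatedly. Data-dependent orders have been studied for prediction, as scanning [8] and as self-directed learning [9]. Our layered descriptions are those of successive refinement [10]. The recursion in Claim 11 resembles the concave envelopes of interactive source coding [11], where the decoder can talk back. We know of no earlier treatment of the two models above.

## 2 Schemes Based on Stopping

Both schemes attach to each cell a sequence of layers $U^K=(U_1,\dots,U_K)$, where $K$ does not depend on $n$. The informed terminal deals with a cell in round $\tau$. We call $\tau\in\{1,\dots,K\}$ a *stopping time given $S$* if the event $\{\tau=k\}$ is determined by $(S,U^k)$ for every $k$. We write $U^\tau=(U_1,\dots,U_\tau)$.

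Boldface denotes blocks of length $n$, and $\eta>0$ is a small constant. We ignore rounding. All the randomness in a code can be fixed at the end by averaging. We use rejection sampling in the following standard form (cf. [12]).

**Claim 1.** *Let $(\mathbf Q,\mathbf V)\sim P_{QV}^n$, and let $I=I(U;V|Q)<\infty$. Given $(\mathbf Q,\mathbf V)$, draw $2^{n(I+2\eta)}$ independent blocks from $P^n_{U|Q}$. One can select one of them, $\mathbf U$, so that the law of $(\mathbf Q,\mathbf V,\mathbf U)$ is within $o(1)$ of $P^n_{QVU}$ in total variation.*

*Proof:* Let $r$ be the density of $P^n_{U|QV}$ with respect to $P^n_{U|Q}$, and let $M=2^{n(I+\eta)}$. Accept each block with probability $\min(1,r/M)$. Select the first accepted block, or any block if none is accepted.

Given $(\mathbf Q,\mathbf V)$, let $\beta$ be the $P^n_{U|QV}$-probability that $r>M$. The law of an accepted block is within $\beta$ of the target. The probability that none is accepted is at most $\exp\{-(1-\beta)2^{n\eta}\}$. By the law of large numbers, $E\beta\to0$. Q.E.D.

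### 2.1 Proofreading in Any Order: A Scheme for the Channel

**Claim 2.** *Let $(S,U^K,Y)$ be jointly distributed, with $S\sim p(s)$. Let $\tau$ be a stopping time given $S$, and let $X$ be a function of $(S,U^\tau)$ with $Ec(X)<\Gamma$. Suppose that, given $(S,U^\tau)$, the law of $Y$ is $p(\cdot|X,S)$. Then*
$$C_{\rm free}\ \ge\ I(X;Y|S)-I(U^K;S|Y).\tag{1}$$

*Proof:* Let $V_k=(S,Y)$ if $\tau<k$, and $V_k=(S,*)$ otherwise. This is what the encoder will know about a cell before round $k$. Put $I_k=I(U_k;V_k|U^{k-1})$. The chain rule, in the order $S,U_1,\dots,U_\tau,Y,U_{\tau+1},\dots,U_K$, gives
$$P(s,u^K,y)=p(s)\,p(y|x,s)\prod_{k=1}^K P(u_k|u^{k-1},v_k).\tag{2}$$
Dividing the product by $P(u^K)$ and taking expected logarithms, we get
$$\sum_k I_k=I(U^K;S,Y)-I(X;Y|S).\tag{3}$$

*Codebook:* Each message has its own independent tree of depth $K$. A node with path $\mathbf u^{k-1}$ has $2^{n(I_k+2\eta)}$ children, drawn independently from $P^n_{U_k|U^{k-1}}(\cdot|\mathbf u^{k-1})$.

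*Encoding:* In round $k$, select a child $\mathbf U_k$ of the current node by Claim 1, with $Q=U^{k-1}$ and $V=V_k$. Write all the cells whose stopping time is $k$. Their feedback determines $\mathbf V_{k+1}$. If an input would exceed the cost budget, send the zero-cost letter instead.

*Decoding:* Look for the unique message whose tree has a full path with information density at least $n(I(U^K;Y)-\eta)$ against $\mathbf Y$.

*Analysis:* The children examined in each round have not been examined before. By Claim 1, (2), and induction on $k$, the states, the selected path and the outputs are within $o(1)$ of i.i.d. in total variation. So, with probability tending to one, the budget is not reached and the selected path passes the test.

A path of a wrong message is independent of $\mathbf Y$, and passes with probability at most $2^{-n(I(U^K;Y)-\eta)}$. Hence every rate below $I(U^K;Y)-\sum_kI_k-(2K+1)\eta$ is achievable. Now use (3) and let $\eta\to0$. Q.E.D.

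For $K=1$, the right side of (1) is $I(U;Y)-I(U;S)$. The new freedom lies in the layers after $\tau$. They are chosen with knowledge of $Y$, and can conceal when the cell was written.

### 2.2 A Scheme for the Source

**Claim 3.** *Let $U^K-X-Y$ be a Markov chain. Let $\tau$ be a stopping time given $Y$, and let $\hat X$ be a function of $(Y,U^\tau)$ with $E\rho(X,Y,\hat X)\le D$. Then*
$$R_{\rm free}(D)\ \le\ I(X;U^\tau|Y).\tag{4}$$

*Proof:* Now let $V_k=(Y,X)$ if $\tau<k$, and $V_k=(Y,*)$ otherwise. Put
$$I_k=I(U_k;X|U^{k-1}),\qquad J_k=I(U_k;V_k|U^{k-1}).$$

*Encoding:* Draw a single tree as before, with $2^{n(I_k+2\eta)}$ children per node in round $k$. Give each such child an independent uniform label of $n(I_k-J_k+4\eta)$ bits. Select a path by Claim 1, with $V=X$ in every round, and send its $K$ labels.

*Decoding:* In round $k$, the decoder has $\mathbf U^{k-1}$ and $\mathbf V_k$. It looks for the unique child that has the received label and whose information density against $\mathbf V_k$, conditioned on $\mathbf U^{k-1}$, is at least $n(J_k-\eta)$. If there is no such unique child, it takes any child. It then reconstructs all positions with stopping time $k$, and the feedforward supplies $\mathbf V_{k+1}$.

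*Analysis:* The source, the side information and the selected path are within $o(1)$ of i.i.d. So the selected child passes the test with probability tending to one.

Given the true $\mathbf U^{k-1}$, the list of children is independent of the true $\mathbf V_k$. The expected number of children that pass is therefore at most $2^{n(I_k-J_k+3\eta)}$. The labels are independent of everything else, so a wrong child survives with probability at most $2^{-n\eta}$. All layers are thus recovered with probability tending to one, and the distortion tends to $E\rho$.

Since $U_k-(X,U^{k-1})-V_k$, we have $I_k-J_k=I(U_k;X|U^{k-1},V_k)$. The event $\{\tau<k\}$ contributes nothing to this quantity, because $V_k$ then contains $X$. Hence
$$\sum_k(I_k-J_k)=E\sum_{k\le\tau}\log\frac{P(U_k|U^{k-1},X)}{P(U_k|U^{k-1},Y)}=I(X;U^\tau|Y).$$
Letting $\eta\to0$ gives (4). Q.E.D.

Thus the encoder describes all $K$ layers of every symbol, but pays only for those that the decoder uses.

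### 2.3 Removing the Loss

To reach the two-sided limits we need a single process that, stopped at different times, reproduces all the optimal test channels. For a binary variable such a process always exists. The construction is a finite, simultaneous version of Skorokhod's embedding [13].

**Claim 4.** *Let $\nu_a(o|b)$, $a\in\mathcal A$, be finitely many channels with input $b\in\{0,1\}$ and finite output alphabets. There is a channel from $B$ to a finite-valued $U^K$, $K=|\mathcal A|+1$, with the following property. For each $a$ there are a stopping time $\tau_a$ of $U^K$ and a function $O_a$ of $U^{\tau_a}$ such that, for every law of $B$, the channel from $B$ to $O_a$ is $\nu_a$ and $B-O_a-U^{\tau_a}$.*

*Proof:* Let $\lambda_a$ be the output law of $\nu_a$ under a uniform input. On its support, let $\mu_a(o)$ be the posterior probability of input 1.

The laws under which $\mu_a$ has mean $1/2$ form a polytope. Each vertex is either a point mass with $\mu_a(o)=1/2$, or a law on two letters with $\mu_a(o)<1/2<\mu_a(o')$. Write $\lambda_a$ as a mixture of vertices. Let $U_1$ list, for each $a$, one vertex drawn according to this mixture. Let $L_a$ be the closed interval spanned by the values of $\mu_a$ on the support of that vertex.

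We define a martingale with $M_1=1/2$. Let $\tau_a$ be the first $k$ at which $M_k$ is an endpoint of $L_a$.

- If every $a$ has stopped by time $k$, put $M_{k+1}=M_k$.
- Otherwise $M_k$ is interior to the intersection of the intervals $L_a$ with $\tau_a>k$. Let $M_{k+1}$ be one of the two endpoints of this intersection, with probabilities that make its mean $M_k$.

Put $U_{k+1}=M_{k+1}$. The martingale stays in $L_a$ until $\tau_a$, and every move stops at least one $a$. So $\tau_a\le K$ for all $a$. Finally, draw $B$ with $\Pr\{B=1|U^K\}=M_K$. Then $B$ is uniform.

Let $O_a$ be the letter of the chosen vertex with $\mu_a(O_a)=M_{\tau_a}$. Given $U_1$, the variable $M_{\tau_a}$ has mean $1/2$, so $O_a$ follows the vertex law. Hence $O_a\sim\lambda_a$. Also $\Pr\{B=1|U^{\tau_a}\}=M_{\tau_a}=\mu_a(O_a)$. By Bayes' rule, if $u^{\tau_a}$ yields the letter $o$, then
$$P(u^{\tau_a}|B=b)=\nu_a(o|b)\,P(u^{\tau_a}|O_a=o).$$
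This factorization gives both assertions, whatever the law of $B$. Q.E.D.

**Claim 5.** *(a) For every finite state-dependent channel with binary output, and every cost constraint as above, $C_{\rm free}=C_{\rm both}$.*

*(b) For every binary source, all finite side-information and reconstruction alphabets, every distortion measure and every feasible $D$, $R_{\rm free}(D)=R_{X|Y}(D)$.*

*Proof:* (a) Fix $P_{X|S}$ with $Ec(X)<\Gamma$. Apply Claim 4 with $B=Y$ to the backward channels $\nu_s(x|y)=P(x|y,s)$, defined arbitrarily where $P(s,y)=0$. Draw $(S,Y)$ from its marginal, draw $U^K$ from $Y$ alone, and set $\tau=\tau_S$ and $X=O_S$.

Then $(S,X,Y)$ has the original law and $Y-(X,S)-U^\tau$, so Claim 2 applies. Moreover $I(U^K;S|Y)=0$. Hence $C_{\rm free}\ge I(X;Y|S)$. Optimize, using the continuity of $C_{\rm both}$ at $\Gamma>0$.

(b) Let $P(\hat x|x,y)$ attain $R_{X|Y}(D)$. Apply Claim 4 with $B=X$ and $\nu_y=P(\cdot|\cdot,y)$, and set $\tau=\tau_Y$ and $\hat X=O_Y$. Then $I(X;U^\tau|Y)=I(X;\hat X|Y)$, and Claim 3 applies.

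Observation 1 gives the reverse inequalities. Q.E.D.

The Gaussian models of [1] have a constant noise variance. In free order the variance can be part of the side information.

**Claim 6.** *Let $\Sigma$ take finitely many positive values, and let $Z$ be standard Gaussian and independent of the side information.*

*(a) For the channel $Y=X+S+\Sigma Z$, with i.i.d. states $(S,\Sigma)$, $ES^2<\infty$ and power $\Gamma>0$, we have $C_{\rm free}=C_{\rm both}$.*

*(b) For the source $X=Y+\Sigma Z$, with i.i.d. side information $(Y,\Sigma)$, $EY^2<\infty$ and squared error $D>0$, $R_{\rm free}(D)$ equals the conditional rate–distortion function.*

*Proof:* Suppose that, given the side information, $B$ is Gaussian with variance $a_\Sigma$. Let $0<b_\sigma\le a_\sigma$. List the distinct numbers among $0$ and the $1/b_\sigma-1/a_\sigma$ as $0=t_1<\dots<t_K$.

Let $U_1$ be constant. For $k\ge2$, let $U_k$ be $B$ plus independent Gaussian noise of variance $1/(t_k-t_{k-1})$. Define $\tau$ by $t_\tau=1/b_\Sigma-1/a_\Sigma$. Given the side information and $U^\tau$, the variable $B$ is Gaussian with variance $b_\Sigma$.

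For (a), fix powers $P_\sigma$ with $EP_\Sigma<\Gamma$. Take
$$B=Y,\qquad a_\sigma=P_\sigma+\sigma^2,\qquad b_\sigma=\sigma^2,\qquad X=E[Y|S,\Sigma,U^\tau]-S,$$
where $Y$ has conditional mean $S$. Then $EX^2=EP_\Sigma$, and (1) equals $E\frac12\log(1+P_\Sigma/\Sigma^2)$.

For (b), take $B=X$, $a_\sigma=\sigma^2$ and $b_\sigma=D_\sigma$, and let $\hat X$ be the conditional mean. The distortion is $ED_\Sigma$, and (4) equals $E\frac12\log(\Sigma^2/D_\Sigma)$. Optimizing $P_\sigma$ and $D_\sigma$ gives the two-sided limits.

The proofs of Claims 2 and 3 apply to these variables, since all the mutual informations are finite. In (b), first clip $\hat X$ at a high level. This adds arbitrarily little distortion, and makes the contribution of events of vanishing probability vanish. Q.E.D.

Comments:

1. Consider the doubly symmetric binary source with crossover probability $\beta$ and Hamming distortion $0<D<\beta<1/2$. This is the original example of a rate loss [3], and by [1] the loss persists under feedforward. In free order the rate is $h(\beta)-h(D)$, and the loss is gone.
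2. Dually, consider binary dirty paper with a uniform state, crossover probability $0<\beta<1/2$ and input weight $0<\Gamma<1/2$. Its free-order capacity is the interference-free value $h(\Gamma+\beta-2\Gamma\beta)-h(\beta)$, which exceeds $C_{\rm GP}$ [14].
3. Claim 5 needs only $|\mathcal S|+1$ rounds of feedback, or $|\mathcal Y|+1$ rounds of feedforward, for every $n$. The codes are random, and we do not assert that they are efficient.

## 3 Larger Alphabets

The converses of [1] are no longer available, because the set of cells handled before cell $i$ may depend on the side information at $i$. We use instead a dimension count that does not depend on the order.

### 3.1 Counting the Outcomes of an Adaptive Strategy

Let each cell hold a point of $\mathbb Z_q^m$. A *line in direction $j$* is a set of $q$ points that agree outside component $j$.

For $s\in\{1,\dots,m\}^n$, an *$s$-tree* is a rule of the following kind. At step $t$, given $z^{t-1}\in\mathbb Z_q^{t-1}$, it names a new cell $i$ and a line in direction $s_i$. The cell then receives the point of that line whose component $s_i$ is $z_t$. The resulting word $\varphi(z^n)$ is a *leaf*. The $q^n$ leaves are distinct.

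The next claim says that a set containing a tree for many different $s$ must be large. It is a statement of Kakeya type, and like Dvir's theorem [15] it is proved by linear algebra.

**Claim 7.** *Let $\mathcal B\subseteq(\mathbb Z_q^m)^n$ and $\mathcal D\subseteq\{1,\dots,m\}^n$. Suppose that for every $s\in\mathcal D$ some $s$-tree has at most $\frac12(q-1)^n$ leaves outside $\mathcal B$. Then*
$$|\mathcal B|\ge\tfrac12|\mathcal D|(q-1)^n.$$

*Proof:* For a point $a\in\mathbb Z_q^m$, let $v(a)\in(\mathbb R^q)^m$ consist of $m$ blocks, block $j$ being the indicator vector of component $j$ of $a$. Represent a word $(a_1,\dots,a_n)$ by $v(a_1)\otimes\dots\otimes v(a_n)$.

Let $\Lambda_j$ be the space of vectors that vanish outside block $j$ and whose entries sum to zero. It has dimension $q-1$. On *every* line in direction $j$, the differences $v(a)-v(a')$ span $\Lambda_j$.

We show by induction on $n$ that the span of the leaves of any $s$-tree contains
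$$\Lambda_s=\Lambda_{s_1}\otimes\dots\otimes\Lambda_{s_n}.$$
Suppose that the tree first names cell $i$ and line $\ell$. By the induction hypothesis, the span contains $v(a)\otimes\bigotimes_{i'\ne i}\Lambda_{s_{i'}}$ for every $a\in\ell$, with $v(a)$ in position $i$. Taking differences over $a\in\ell$ gives $\Lambda_s$.

Deleting one leaf lowers the dimension of the intersection with $\Lambda_s$ by at most one. So, for each $s\in\mathcal D$, the span of $\mathcal B$ meets $\Lambda_s$ in dimension at least $\frac12(q-1)^n$. Different spaces $\Lambda_s$ are supported on disjoint sets of coordinates, so these dimensions add. The span of $\mathcal B$ has dimension at most $|\mathcal B|$. Q.E.D.

Claim 7 tolerates only an exponentially small fraction of exceptional leaves. To apply it to codes we must first repair the trees.

A *repair rule* for a nonempty set $G\subseteq\mathbb Z_q^n$ maps each $z^n$ to some $\tilde z^n\in G$, with $\tilde z_t$ depending only on $z^t$. Let $N$ be the number of $t$ with $\tilde z_t\ne z_t$. Part (a) below is Talagrand's induction [16], in the on-line spirit of [17]. Part (b) is the tree form of Sauer's lemma (cf. [18]).

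**Claim 8.** *(a) For every $\gamma>0$ there is a repair rule such that, for uniform $z^n$,*
$$\Pr\{N>\gamma n\}\le e^{-\gamma^2n}q^n/|G|.$$

*(b) If $q=2$ and $|G|>\sum_{j<d}\binom nj$, there is a repair rule with $N\le n-d$ always.*

*Proof:* Let $G_z$ be the set of continuations in $G$ of the first letter $z$, and let $G_{z^*}$ be the largest of these sets.

(a) We prove by induction that some rule has $Ee^{\lambda N}\le e^{n\lambda^2/4}q^n/|G|$. Markov's inequality with $\lambda=2\gamma$ then gives the assertion. The case $n=0$ is trivial.

Put $w_z=\max\{|G_z|/|G_{z^*}|,\,e^{-\lambda}\}$. Keep $z_1=z$ if $|G_z|\ge e^{-\lambda}|G_{z^*}|$, and otherwise replace it by $z^*$. Continue with the rule for $G_{\tilde z_1}$. With averages over a uniform $z$,
$$Ee^{\lambda N}\le e^{(n-1)\lambda^2/4}\,\frac{q^{n-1}}{|G_{z^*}|}\,E[1/w_z],\qquad |G|\le q\,|G_{z^*}|\,Ew_z .$$
Since $e^{-\lambda}\le w_z\le1$,
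$$Ew_z\,E[1/w_z]\le\Big(\tfrac12E\big[e^{\lambda/2}w_z+e^{-\lambda/2}/w_z\big]\Big)^2\le\cosh^2(\lambda/2)\le e^{\lambda^2/4}.$$
This completes the induction.

(b) The case $d=0$ is trivial. If both $|G_0|$ and $|G_1|$ exceed $\sum_{j<d-1}\binom{n-1}j$, keep $z_1$ and use the rule for $(n-1,d-1)$. Otherwise Pascal's identity gives $|G_{z^*}|>\sum_{j<d}\binom{n-1}j$. Then put $\tilde z_1=z^*$ and use the rule for $(n-1,d)$. Q.E.D.

Let $\mathcal B^r$ be the set of words obtained from a word of $\mathcal B$ by choosing $r$ cells and changing at most one component in each. Then
$$|\mathcal B^r|\le|\mathcal B|\binom nr\big(m(q-1)+1\big)^r.\tag{5}$$

Given an $s$-tree $\varphi$ and a repair rule for $G=\varphi^{-1}(\mathcal B)$, define the *repaired tree* as follows. On $z^{t-1}$ it names the cell and line that $\varphi$ names on $\tilde z^{t-1}$. This is again an $s$-tree. Its leaf at $z^n$ differs from $\varphi(\tilde z^n)\in\mathcal B$ in $N$ cells, and in one component of each. So that leaf lies in $\mathcal B^r$ whenever $N\le r$.

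### 3.2 A Channel That Keeps the Largest Possible Loss

For every channel, $C_{\rm both}-C_{\rm GP}\le H(S)$. Indeed, choosing $U=X$ gives
$$I(X;Y)-I(X;S)=I(X;Y|S)-I(X;S|Y)\ge I(X;Y|S)-H(S).$$
We show that free order does not improve this worst case.

Let $S$ have any law on $\{1,\dots,m\}$. The input and output alphabets are $\mathbb Z_q^m$, and there is no cost. The channel replaces component $S$ of the input by a fresh uniform symbol and leaves the other components intact. Thus $C_{\rm both}=(m-1)\log q$.

**Claim 9.** *For $q\ge5$ and $\gamma=(q-1)^{-1/2}$, this channel satisfies*
$$C_{\rm free}\le C_{\rm both}-H(S)+\log\frac q{q-1}+h(\gamma)+\gamma\log(mq).$$
*Hence $C_{\rm both}-C_{\rm free}\to H(S)$ and $C_{\rm free}-C_{\rm GP}\to0$ as $q\to\infty$.*

*Proof:* Take a code of rate $R$ with average error probability at most $1/8$. At least half of the messages have error probability at most $1/4$. One of these has a decoding set $\mathcal B$ with $|\mathcal B|\le2q^{mn}2^{-nR}$. Fix that message.

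Let $\mathcal D$ be the set of state sequences for which its conditional error probability is at most $1/2$. Then $\Pr\{S^n\in\mathcal D\}\ge1/2$, so $|\mathcal D|\ge2^{nH(S)-o(n)}$.

For $s\in\mathcal D$, the encoder is an $s$-tree, with $z_t$ the noise symbol at step $t$. At least half of its leaves lie in $\mathcal B$. Put $r=\lfloor\gamma n\rfloor$. By Claim 8(a), the repaired tree has a fraction at most $2e^{-\gamma^2n}$ of its leaves outside $\mathcal B^r$.

Since $\gamma^2=1/(q-1)>\ln\frac q{q-1}$, this fraction is below $\frac12(1-1/q)^n$ for large $n$. Claim 7, applied to $\mathcal B^r$, and (5) now give
$$\tfrac12|\mathcal D|(q-1)^n\le|\mathcal B^r|\le2q^{mn}2^{-nR}\,2^{nh(\gamma)}(mq)^{\gamma n}.$$
Take logarithms, divide by $n$, and let $n\to\infty$. Q.E.D.

### 3.3 A Source That Keeps Almost All of Its Loss

Let $X$ be uniform on $\{0,1\}^m$, and let $Y$ be independent and uniform on $\{1,\dots,m\}$. The reconstruction $\hat x\in\{0,1\}^m$ has distortion 0 if it agrees with $x$ outside component $y$, and distortion 1 otherwise. Then $R_{X|Y}(0)=m-1$ and $R_{\rm WZ}(0)\le m$.

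**Claim 10.** *For $m>64$, this source satisfies*
$$\lim_{D\downarrow0}R_{\rm free}(D)\ge m-h(4/\sqrt m).$$

*Proof:* Put $\gamma=4/\sqrt m<1/2$, and fix $0<\delta\le1/\sqrt m$. Choose $0<D\le1/16$ with $h(8D)+8Dm\le\delta$. Suppose that, for arbitrarily large $n$, some code of rate $R\le m-h(\gamma)-3\delta$ has distortion at most $D$. It suffices to derive a contradiction.

At least half of all $x^n$ have distortion at most $2D$ on average over $Y^n$. At least $\frac122^{n(m-R)}$ of these share the same index $T$. Among them choose a set $\mathcal B$ with
$$|\mathcal B|=\lceil2^{n(h(\gamma)+2\delta)}\rceil .$$
By Markov's inequality, applied twice, there is a set $\mathcal D$ containing at least half of all $y^n$ with the following property. For each $y^n\in\mathcal D$, at least half of the words in $\mathcal B$ are reconstructed with at most $8Dn$ errors.

Fix $y^n\in\mathcal D$. If the decoder chooses position $i$ at step $t$, let $e_t$ be $x_i\oplus\hat x_i$ with component $y_i$ set to zero. At most $2^{n\delta}$ patterns $e^n$ have $8Dn$ or fewer nonzero entries.

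Each pattern defines a $y^n$-tree. Run the decoder with the common index. When it outputs $\hat x_i$ at step $t$, name cell $i$ and the line through $\hat x_i\oplus e_t$ in direction $y_i$. Then feed the selected point forward. Every word of $\mathcal B$ with pattern $e^n$ is a leaf of this tree.

Put $d=\lceil\gamma n\rceil$. For large $n$, one of these trees has at least
$$\tfrac122^{n(h(\gamma)+\delta)}>2^{nh(\gamma)}\ge\sum_{j<d}\binom nj$$
leaves in $\mathcal B$. By Claim 8(b), all leaves of its repaired tree lie in $\mathcal B^{n-d}$.

Claim 7, with $q=2$, and (5) give
$$\tfrac14m^n\le|\mathcal B|\binom nd(m+1)^{n-d}.$$
Letting $n\to\infty$, we obtain
$$\gamma\log(m+1)-2h(\gamma)\le2\delta+\log(1+1/m).$$
Since $h(\gamma)\le\gamma\log(e/\gamma)$, the left side is at least $\gamma\log(16/e^2)>4/\sqrt m$. The right side is at most $2/\sqrt m+2/m\le4/\sqrt m$. This is the contradiction. Q.E.D.

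### 3.4 The Exact Rate for Computing a Function

Let $X$ and $Y$ be independent, with $p_Y(y)>0$ for all $y$. The decoder, working in free order, must output $f(X_i,Y_i)$ for every $i$, with *block* error probability tending to zero. Let $R_f$ be the infimum of the achievable rates.

For $\theta\ge0$, call a law $p$ on $\mathcal X$ *$\theta$-ready for $y$* if some value of $f(\cdot,y)$ has $p$-probability at least $1-\theta$. Define $\Phi^\theta_\emptyset=0$ and, for nonempty $A\subseteq\mathcal Y$,
$$\Phi^\theta_A(p)=\max\sum_j\lambda_j\Big[p_Y(y_j)H(p_j)+\Phi^\theta_{A\setminus\{y_j\}}(p_j)\Big].\tag{6}$$
The maximum is over finite mixtures $p=\sum_j\lambda_jp_j$ and letters $y_j\in A$ such that $p_j$ is $\theta$-ready for $y_j$.

Such mixtures exist, because point masses are always ready. By Carathéodory's theorem, $|\mathcal X|+1$ terms suffice. Readiness is a closed condition, so compactness and induction on $|A|$ show that the maximum is attained and is upper semicontinuous in $(\theta,p)$. It is also concave in $p$ and nondecreasing in $\theta$. In particular, $\Phi_A^\theta(p)\downarrow\Phi_A^0(p)$ as $\theta\downarrow0$.

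**Claim 11.** *Under these assumptions, $R_f=H(X)-\Phi^0_{\mathcal Y}(p_X)$.*

*Proof:* *Achievability.* Let $U_1$ be the index $j$ of an optimal mixture for $(\mathcal Y,p_X)$, so that $X$ has law $p_j$ given $U_1=j$. Stop if $Y=y_j$. Generate $U_2$ in the same way from $(\mathcal Y\setminus\{y_j\},p_j)$, and continue for $|\mathcal Y|$ layers.

Then $(Y,U^\tau)$ determines $f(X,Y)$, and $H(X|U^\tau,Y)=\Phi^0_{\mathcal Y}(p_X)$. The scheme of Claim 3 recovers all layers with probability tending to one, and its blocks are within $o(1)$ of i.i.d. So its block error probability vanishes.

*Converse.* Take a code with block error probability $\delta$, and fix $\theta>0$. We introduce an inspector who knows $T$ but not $Y^n$. For each position $i$ that he has not yet seen, he keeps two objects:

- the posterior law $p_i$ of $X_i$;
- the set $A_i$ of values of $Y_i$ not yet excluded, initially $\mathcal Y$.

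At each step he takes the first pair $(i,y)$, in a fixed ordering, with $i$ unseen, $y\in A_i$, and $p_i$ $\theta$-ready for $y$. He asks whether $Y_i=y$. If so, he sees $X_i$. If not, he deletes $y$ from $A_i$. He halts when no such pair remains.

Every history is the intersection of an event concerning $X^n$ with a product event concerning $Y^n$. Given the history, therefore, $X^n$ and $Y^n$ are independent, and each unseen $Y_i$ has law $p_Y(\cdot|A_i)$.

Suppose that he halts with some position unseen. Given his history and $Y^n$, the decoder's run is determined up to and including its output at the first unseen position $i$ that it picks. Since $Y_i\in A_i$, the law $p_i$ is not $\theta$-ready for $Y_i$. That output is thus wrong with probability more than $\theta$. Consequently, he halts with a position unseen with probability at most $\delta/\theta$.

Let $M_i=\Phi^\theta_{A_i}(p_i)/p_Y(A_i)$ while $i$ is unseen. Once $X_i$ is seen, freeze $M_i$ at the entropy that $p_i$ had just before. We check that $M_i$ is a nonnegative supermartingale.

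- A step at another position leaves $A_i$ unchanged and moves $p_i$ as a martingale. By concavity, the mean of $M_i$ does not increase.
- After a step at $(i,y)$, the conditional mean of $M_i$ is
$$\frac{p_Y(y)H(p_i)+\Phi^\theta_{A_i\setminus\{y\}}(p_i)}{p_Y(A_i)},$$
which by (6) is at most its current value.

Initially, $EM_i=E\Phi^\theta_{\mathcal Y}(P_{X_i|T})\le\Phi^\theta_{\mathcal Y}(p_X)$. Apply the chain rule in the order in which the inspector sees the symbols, bounding the entropy of each unseen symbol by $\log|\mathcal X|$. This gives
$$nH(X)-nR\le H(X^n|T)=H(X^n|T,Y^n)\le n\Phi^\theta_{\mathcal Y}(p_X)+n\frac\delta\theta\log|\mathcal X| .$$
Let $\delta\to0$ and then $\theta\to0$. Q.E.D.

Comments:

1. Let $X$ and $Y$ be independent and uniform on three letters, and let $f$ indicate whether $X=Y$. A law that is 0-ready for $y$ is a point mass or is supported on the other two letters. It can be made ready for a second value of $Y$ only by splitting it into point masses. So $\Phi^0_{\mathcal Y}(p_X)\le1/3$, and mixing the three uniform two-point laws attains this value. The optimal rates are as follows, the first by [1] and [19].

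   | Setting | Rate |
   |---|---|
   | Feedforward in fixed order | $\log3$ |
   | Feedforward in free order | $\log3-1/3$ |
   | Side information at both terminals | $\log3-2/3$ |

2. For a binary source, the construction of Claim 5(b) computes any $f$ at the two-sided rate, with vanishing block error probability. Under this criterion, three is therefore the smallest source alphabet for which free order leaves a loss.
3. We have not determined $C_{\rm free}$ or $R_{\rm free}(D)$ in general. Claims 9 and 10 use large alphabets, and we do not know whether a loss can remain for ternary outputs, or for a ternary source under expected distortion.

## References

[1] N. Merhav and T. Weissman, "Coding for the feedback Gel'fand–Pinsker channel and the feedforward Wyner–Ziv source," *IEEE Trans. Inf. Theory*, vol. 52, pp. 4207–4211, 2006; arXiv:cs/0509039.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

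[3] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[4] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Peredachi Inf.*, vol. 10, 1974.

[5] E. Shemuel, O. Sabag, and H. H. Permuter, "Finite-state channels with feedback and state known at the encoder," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[6] A. Gorle, M. Ho, and T. Weissman, "Feedback can increase capacity of a DMC with one-step state lookahead at the encoder," arXiv:2612.32614, 2026.

[7] L. A. Lastras-Montaño, M. Franceschini, T. Mittelholzer, and M. Sharma, "Rewritable storage channels," IBM Research Report RC24653, 2008.

[8] N. Merhav and T. Weissman, "Scanning and prediction in multidimensional data arrays," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[9] S. A. Goldman and R. H. Sloan, "The power of self-directed learning," *Machine Learning*, vol. 14, 1994.

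[10] Y. Steinberg and N. Merhav, "On successive refinement for the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[12] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] A. V. Skorokhod, *Studies in the Theory of Random Processes*, Addison-Wesley, 1965.

[14] R. J. Barron, B. Chen, and G. W. Wornell, "The duality between information embedding and source coding with side information and some applications," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[15] Z. Dvir, "On the size of Kakeya sets in finite fields," *J. Amer. Math. Soc.*, vol. 22, 2009.

[16] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

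[17] O. Etesami, S. Mahloujifar, and M. Mahmoody, "Computational concentration of measure: Optimal bounds, reductions, and more," *Proc. SODA*, 2020.

[18] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *Proc. COLT*, 2009.

[19] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, 2001.
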